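\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\fK}{\mathfrak K}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fC}{\mathfrak C}
\newcommand{\EE}{\mathbb E}
\allowdisplaybreaks

\begin{document}

\title{Universality and the $1/N$ Expansion\\ of Convex Tensor Models at Arbitrary Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
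Quartic tensor models are known to be properly uniformly bounded, hence to obey the tensorial universality theorem, at small coupling.
We prove these properties, in every rank $D\ge 3$ and with the standard scaling, for all uniformly convex invariant polynomial actions, whatever their degree and the size of their couplings.
This includes every quartic model with nonnegative couplings.
Arbitrary real interactions are also allowed, provided a sufficiently strong explicit confining term of higher degree is added.
Each rescaled cumulant has a $1/N$ expansion to all orders, with remainder at most $A^{m+1}m!\,N^{-m}$.
For $D\ge4$ and large $N$ the expansion extends to complex actions whose imaginary part has any fixed size and leaves the melonic equation unchanged.
In these ranks, the Borel integral of a quartic model therefore converges to its cumulants at any given positive coupling once $N$ is large enough.
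The proof combines a complex Langevin equation with polynomial interpolation in $1/N$.
\end{abstract}

\section{Introduction}

Tensor models extend matrix models to arrays with $D\ge3$ indices, and their Feynman graphs encode $D$-dimensional triangulations \cite{book}.
With invariant interactions they have a formal $1/N$ expansion led by melonic graphs \cite{BGR}.
Its probabilistic counterpart is Gurau's universality theorem \cite{universality}: an invariant random tensor whose cumulants obey certain scaling bounds, called a \emph{properly uniformly bounded} tensor, has a Gaussian large $N$ limit.
Gurau checked these bounds graph by graph for every polynomial interaction, and expected them to survive resummation.

Proving them for an actual measure is harder.
The loop vertex expansion \cite{LVE} was used to do so by Gurau \cite{Gurau} for melonic quartic interactions.
Delepouve, Gurau and Rivasseau \cite{DGR} then treated any set $\cQ$ of quartic interactions with coupling $0\le\lambda<1/(8|\cQ|)$, and obtained analyticity in a cardioid and Borel summability.
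According to the recent account in \cite{Smith}, quartic interactions at small positive coupling remain the only interactions for which the bounds are established.
Related constructive results concern enhanced quartic models in a cardioid \cite{BDR}, higher degrees in a domain which shrinks with $N$ \cite{LR}, and matrix models of higher degree \cite{KRS} or at large coupling \cite{Sazonov,RivVar}.
The universality results of \cite{Smith} hold order by order in the couplings.

One is thus led to ask whether universality depends on the interaction being quartic, or on the coupling being small.
We show that it depends on neither.
The scaling bounds hold for every uniformly convex action, and in particular for the models of \cite{DGR} at every $\lambda\ge0$.
They also hold for arbitrary real interactions in the presence of a strong enough confining term.
In all these cases we obtain the full $1/N$ expansion of each cumulant, with a factorial bound on the remainder.
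For quartic models of rank $D\ge4$ the expansion holds, for $N$ large, on every compact subset of an explicit unbounded complex domain.
We do not claim that every stable action is covered, and our constants are not uniform as $\lambda\to\infty$.

No intermediate field or forest formula is used.
The starting point is that, once the melonic covariance is normalized to one, the gradient of the interaction at a typical tensor is bounded, and tends to zero if $D\ge4$, although the tensor itself has norm $\sqrt N$.
A complex Langevin process then stays close to the real one, and we deduce from this that the partition function has no zeros in a domain independent of $N$.
Interpolation in $1/N$ converts this crude information, together with the power counting of single Feynman graphs, into the sharp bounds.

Several ingredients are borrowed.
Guionnet and Shlyakhtenko \cite{GS} used Langevin dynamics under convexity on an operator norm ball to prove analyticity of planar limits; see \cite{JNP} for $1/N$ expansions of convex matrix models.
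The complex Langevin equation goes back to Parisi and Klauder \cite{Parisi,Klauder}, and zero-free regions have been derived from complexified Markov chains in \cite{LWYY}.
Interpolation in $1/N$ is the polynomial method of \cite{CGTH,CGH}, and the re-expansion of a Taylor series inside a zero-free region is familiar from Barvinok's work \cite{Barvinok}.

Section \ref{sec:model} defines the models and states the theorems.
Sections \ref{sec:bounds} to \ref{sec:univ} prove the general results, and Sections \ref{sec:adm} and \ref{sec:borel} apply them.

\section{The model and the main results}\label{sec:model}

\subsection{Generalities}

Throughout, $D\ge3$, the set of colors is $\cD=\{1,\dots,D\}$, and
\[ \beta=N^{D-1}\;. \]
We regard the space $E=(\mathbb C^N)^{\otimes D}$ of tensors $T=(T_n)$, $n=(n^1,\dots,n^D)$, as a real Euclidean space.
Its scalar product is $(T,T')=\re\sum_n\bar T_nT'_n$ and its norm is $|T|$.
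Gradients and Hessians refer to this structure.

For a nonempty proper subset $\cC\subset\cD$, let $T_\cC$ be the matrix whose rows are labelled by the indices with colors in $\cC$ and whose columns are labelled by the other indices.
We write $\|T\|_\cC$ for its operator norm, and set
\[ M_\cC=T_\cC T_\cC^*\;,\qquad \|T\|=\max_\cC\|T\|_\cC\;,\qquad \Omega_K=\{T:\|T\|\le K\}\;. \]
The set $\Omega_K$ is convex and $U(N)^D$ invariant, and
\[ \max_n|T_n|\le\|T\|\le|T|\le\sqrt N\,\|T\|\;. \]
The letters $C,c$ denote positive constants, independent of $N$, which may change from line to line.

\subsection{Trace invariants and actions}

By a graph $B$ we mean a bipartite graph with one edge of each color at each vertex.
It has $p(B)$ white vertices, as many black ones, and $\fC(B)$ connected components.
The invariant $\tr_B$ is obtained by placing $T$ at the white vertices and $\bar T$ at the black ones, and contracting indices along the edges.
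Exchanging black and white gives a graph $\bar B$ with $\tr_{\bar B}=\overline{\tr_B}$.
A connected graph is \emph{melonic} if it arises from the two-vertex graph by repeatedly inserting, on an edge, two vertices joined by $D-1$ edges.
For instance, the invariant $\tr M_\cC^p$ with $p\ge2$ is melonic exactly when $|\cC|\in\{1,D-1\}$.

An \emph{action} is a finite sum $S=\sum_Bt_B\tr_B$ over connected graphs, with coefficients independent of $N$.
We identify it with its list of coefficients and put $|S|_1=\sum_B|t_B|$.
It is \emph{real} if $t_{\bar B}=\overline{t_B}$ for all $B$.
The associated model is
\[ d\mu_S=\frac1{Z(S)}\,e^{-\beta S(T)}\,dT\;,\qquad Z(S)=\int_Ee^{-\beta S(T)}\,dT\;. \]
The quartic models of \cite{DGR} have action
\begin{equation}\label{eq:quartic}
 S=|T|^2+\lambda V\;,\qquad V=\sum_{\cC\in\cQ}\tr M_\cC^2\;.
\end{equation}

\subsection{Gaussian measure and cumulants}

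Let $\gamma$ be the Gaussian measure with action $S_0=|T|^2$.
We use the following fact from \cite[Section 4.3]{universality}: for connected $B$,
\begin{equation}\label{eq:melon}
 N^{-1}\gamma(\tr_B)=\mathbf 1_{\{B\text{ melonic}\}}+O(1/N)\;.
\end{equation}
Put $\ell(S)=\sum_{B\text{ melonic}}p(B)\,t_B$ and $S^G(T)=S(\sqrt G\,T)$.
The \emph{melonic equation} for the covariance $G$ is
\[ \ell(S^G)=\sum_{B\text{ melonic}}p(B)\,t_B\,G^{p(B)}=1\;. \]

By $U(N)^D$ invariance, the only nonzero cumulants of $\mu_S$ have the form
\[
 \kappa(T_{n_1},\dots,T_{n_k},\bar T_{\bar n_1},\dots,\bar T_{\bar n_k})
 =\sum_\rho\fK(\rho)\prod_{d=1}^k\prod_{i=1}^D\delta_{n_d^i\,\bar n^i_{\rho_i(d)}}\;.
\]
Here $\rho=(\rho_1,\dots,\rho_D)$ runs over $D$-tuples of permutations of $k$ elements, that is, over labelled graphs with $2k$ vertices.
Our $\fK$ differs from that of \cite{DGR} by a factor $k!^2$.
For $N\ge k$, the coefficient $\fK(\rho)$ is itself a cumulant of entries, namely the one with indices
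\begin{equation}\label{eq:indices}
 n_d^i=\bar n^i_{\rho_i(d)}=d\;.
\end{equation}
For a complex action, cumulants are defined by the usual polynomials in the moments.

\begin{definition}[\cite{universality}]
The measure $\mu_S$ is {\bf properly uniformly bounded} if each rescaled cumulant
\[ \widehat\fK(\rho)=N^{2k(D-1)-D+\fC(\rho)}\,\fK(\rho) \]
stays bounded as $N\to\infty$, and the one with $k=1$ converges.
\end{definition}

\subsection{The Langevin equation}

Let $0<K\le\infty$, and let $S$ be a real action with $\nabla^2S\ge a>0$ on $\Omega_K$.
Let $\mu_{S,K}$ be the probability measure proportional to $e^{-\beta S}dT$ on $\Omega_K$.
We need two standard facts.

First, let $\mathcal B$ be a Brownian motion in $E$. The equation
\begin{equation}\label{eq:langevin}
 dX_s=-\nabla S(X_s)\,ds+\sqrt{2/\beta}\;d\mathcal B_s\;,
\end{equation}
with normal reflection at the boundary of $\Omega_K$, has a unique solution for each initial condition, and it preserves $\mu_{S,K}$ \cite{Tanaka,ASZ}.
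Since $\Omega_K$ is convex, reflection can only decrease the distance between two solutions.
Hence, if $X'$ solves the equation for an action $S'$ with the same noise, then path by path
\begin{equation}\label{eq:contract}
 |X_s-X_s'|\le e^{-as}|X_0-X'_0|+\int_0^se^{-a(s-u)}\,|\nabla(S-S')(X_u')|\,du\;.
\end{equation}

Second, every real function $\phi$ which is $L$-Lipschitz on $\Omega_K$ satisfies \cite{Ledoux}
\begin{equation}\label{eq:conc}
 \mu_{S,K}\bigl(\phi\ge\mu_{S,K}(\phi)+u\bigr)\le e^{-a\beta u^2/(2L^2)}\;,\qquad u\ge0\;.
\end{equation}

\subsection{Summary of the results}

\noindent{\bf Admissible actions.}
Our hypothesis asks for convexity only on a ball which carries almost all the mass.

\begin{definition}
A real action $S$ is {\bf admissible}, with covariance $G>0$, if $\ell(S^G)=1$ and there are finite constants $K>\sqrt G$, $a,a'>0$ and $A_0,A_1,\dots$ such that, for all $N$:
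\begin{itemize}
\item[(C)] $\nabla^2S\ge a$ on $\Omega_K$;
\item[(L)] $Z(S)<\infty$ and $\int_{E\setminus\Omega_K}(1+|T|)^j\,d\mu_S\le A_je^{-a'\beta}$ for every $j\ge0$.
\end{itemize}
\end{definition}

Admissibility is preserved by rescaling $T$, and $S^G$ has covariance $1$.
For $q\ge2$ we define the confining interaction
\[
 U_q=\frac1q\sum_{\emptyset\ne\cC\subsetneq\cD}w_\cC^{\,q-1}\,\tr M_\cC^q\;,\qquad w_\cC=2^{-D|\cC|(D-|\cC|)}\;.
\]

\begin{theorem}\label{th:adm}
The following actions are admissible.
\begin{itemize}
\item[(i)] Every real action with $\nabla^2S\ge a$ on $E$, for some $a>0$ independent of $N$.
This includes all finite sums $|T|^2+\sum_{\cC,p}\lambda_{\cC,p}\tr M_\cC^p$ with $\lambda_{\cC,p}\ge0$.
\item[(ii)] The actions $|T|^2+W+g\,U_q$ for all large enough $g$, and $|T|^2+\lambda(W+U_q)$ for all small enough $\lambda>0$.
Here $W$ is any fixed real action whose graphs satisfy $2\le p(B)<q$.
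\end{itemize}
\end{theorem}

The proof is in Section \ref{sec:adm}.

\medskip
\noindent{\bf The $1/N$ expansion and universality.}
This is our main result.

\begin{theorem}\label{th:main}
Let $S$ be admissible with covariance $G$.
For every $\rho$ there are numbers $\fk_0(\rho),\fk_1(\rho),\dots$ and constants $A,N_0$ such that
\begin{equation}\label{eq:expansion}
 \Bigl|\,\widehat\fK(\rho)-\sum_{j<m}\fk_j(\rho)\,N^{-j}\Bigr|\le A^{m+1}\,m!\;N^{-m}\qquad\text{for all }m\ge0,\ N\ge N_0\;.
\end{equation}
For $k=1$ one has $\fk_0=G$.
In particular $\mu_S$ is properly uniformly bounded.
Moreover, for every graph $B$, connected or not,
\begin{equation}\label{eq:univ}
 \mu_S(\tr_B)=G^{p(B)}\,\gamma(\tr_B)\,\bigl(1+O(1/N)\bigr)\;.
\end{equation}
\end{theorem}

The proof is completed in Section \ref{sec:univ}.

\medskip
\noindent{\bf Complex couplings.}
The expansion \eqref{eq:expansion} is a special case of the following statement.

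\begin{theorem}\label{th:complex}
Let $\mathcal F$ be a compact set of admissible actions of degree at most $2q$, with covariance $1$ and common constants $K,a,a',A_j$.
Let $R>0$ be arbitrary if $D\ge4$, and sufficiently small if $D=3$.
Consider the actions $S+\imath y$, where $S\in\mathcal F$ and $y$ is a real action of degree at most $2q$ with $\ell(y)=0$ and $|y|_1\le R$.

For $N$ large enough, $Z(S+\imath y)\ne0$ for all these actions.
The expansion \eqref{eq:expansion} holds uniformly for them, with $\fk_0=1$ when $k=1$.
Each $\fk_j(\rho)$ is holomorphic on a convex open subset of $\{\ell=1\}$ containing these actions and $S_0$.
Its Taylor series at $S_0$ is the sum of the Feynman graphs of order $N^{-j}$ in $\widehat\fK(\rho)$.
\end{theorem}

This theorem is proved in Sections \ref{sec:analytic} and \ref{sec:expansion}.

\medskip
\noindent{\bf Quartic models and Borel summation.}
Let $\mathcal N_1$ be the number of melonic terms in \eqref{eq:quartic}, and put $G(\lambda)=2/(1+\sqrt{1+8\mathcal N_1\lambda})$.
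Define
\[
 \mathcal L=\{\lambda\in\mathbb C\setminus(-\infty,0):\ |1+8\mathcal N_1\lambda|\ge1\}\ \text{ if }\mathcal N_1\ge1\;,\qquad
 \mathcal L=\{\re\lambda\ge0\}\ \text{ if }\mathcal N_1=0\;.
\]
In both cases $\mathcal L$ contains the closed right half-plane.

\begin{corollary}\label{cor:quartic}
Consider the model \eqref{eq:quartic}, with any nonempty set $\cQ$.
\begin{itemize}
\item[(a)] For every $D\ge3$ and every $\lambda\ge0$, the conclusions of Theorem \ref{th:main} hold with $G=G(\lambda)$.
\item[(b)] Let $D\ge4$. On any compact subset of $\mathcal L$, and for $N$ large enough, the cumulants continue analytically (continuously at the boundary of $\mathcal L$) and obey \eqref{eq:expansion} uniformly.
For $D=3$ this holds on a complex neighborhood, independent of $N$, of any compact subset of $(0,\infty)$.
\item[(c)] Let $D\ge4$ and $\Lambda>0$. For $N\ge N_0(\Lambda)$ and $0<\lambda<\Lambda$, the Borel integral of the perturbation series of each cumulant converges and equals that cumulant.
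\end{itemize}
\end{corollary}

The proof is in Section \ref{sec:borel}.

\section{Bounds on trace invariants}\label{sec:bounds}

We fix $q$ and denote by $\cW$ the finite dimensional space of real actions $x$ of degree at most $2q$ with $\ell(x)=0$.
For $z\in\cW+\imath\cW$ we write $S_z=S_0+z$.
We also put
\[ \eta_N=N^{-1/2}+N^{(3-D)/2}\;. \]
This quantity is bounded, and it tends to zero if $D\ge4$.

\subsection{Operator bounds}

The next lemma is in the spirit of the graph bounds of Mingo and Speicher \cite{MS}.

\begin{lemma}\label{lem:network}
Place a tensor $A_v$ at each vertex of a connected graph $B$.
\begin{itemize}
\item[(a)] For any two distinct vertices $s,t$, the full contraction has modulus at most $|A_s|\,|A_t|\prod_{v\ne s,t}\|A_v\|$.
\item[(b)] The tensor $F$ obtained by leaving out one vertex $v_0$ satisfies $\|F\|\le\prod_{v\ne v_0}\|A_v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
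The graph $B$ has no cut vertex, because the neighbors of colors $i$ and $j$ of a vertex $v$ are joined, away from $v$, by the cycle of colors $i,j$ through $v$.
Add an auxiliary edge $st$.
A connected graph with no cut vertex has an $st$-numbering \cite{LEC}: its vertices can be ordered from $s$ to $t$ so that every other vertex has both an earlier and a later neighbor.
Contract the tensors in this order, starting from the vector $A_s$.
Each intermediate vertex acts by one of the matrices $(A_v)_\cC$, tensored with an identity.
The last step is a pairing with $A_t$. This proves (a).

The norm $\|F\|_\cC$ is the supremum of the full contractions with $A_{v_0}=u\otimes u'$, where $u,u'$ are unit vectors carrying the colors $\cC$ and $\cD\setminus\cC$.
Split $v_0$ accordingly into two vertices $s,t$.
With the auxiliary edge $st$, the new graph still has no cut vertex, and the same argument proves (b).
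\end{proof}

Consequently, for an action $S$ of degree at most $2q$ and $T\in\Omega_K$ with $K<\infty$,
\begin{equation}\label{eq:deriv}
 |S(T)|\le CN\;,\qquad|\nabla S(T)|\le C\sqrt N\;,\qquad
 |\nabla^jS(T)[h_1,\dots,h_j]|\le C\,|h_1|\cdots|h_j|\quad(j\ge2)\;,
\end{equation}
where $C=C(q,K)\,|S|_1$.

\subsection{Power counting}

Joining a white and a black vertex of $B$ by a propagator of $\gamma$ replaces $\tr_B$ by $N^{f-(D-1)}\tr_{B'}$.
Here $f$ is the number of edges between the two vertices, and $B'$ is obtained by deleting both vertices and reconnecting the pending edges color by color.
A partial pairing $\pi$ therefore produces a term $N^{\alpha(\pi)}\tr_{B/\pi}$, whatever the order of the contractions.
The following is Gurau's perturbative bound \cite{universality}; we include a short proof.

\begin{lemma}\label{lem:power}
If $B$ has $l\ge1$ components and $\pi$ connects them all, then $\alpha(\pi)+\fC(B/\pi)\le l-D(l-1)$.
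\end{lemma}

\begin{proof}
Initially $\alpha+\fC=l$.
A contraction between two components merges them, since they have no cut vertex, and it lowers $\alpha+\fC$ by $D$.
A contraction inside a component creates $D-f$ new edges, hence leaves at most $D-f$ pieces of this component, and it does not raise $\alpha+\fC$.
It suffices to perform first $l-1$ contractions which connect the components.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $y\in\cW$ one has $\gamma(|\nabla y|^2)\le C\eta_N^2|y|_1^2$.
\end{lemma}

\begin{proof}
Let $y_j$ be the component of $y$ in the $j$-th Wiener chaos, so that $\gamma(|\nabla y|^2)=2\beta\sum_jj\,\gamma(y_j^2)$.
For connected $B$, Wick's theorem gives
\[ \tr_B=\sum_\pi N^{\alpha(\pi)}:\!\tr_{B/\pi}\!:\;, \]
where $\pi$ runs over the partial pairings.

Suppose that $B/\pi$ has $2r\ge4$ vertices. Then $\alpha(\pi)\le0$ by Lemma \ref{lem:power}.
The kernel of $\tr_{B/\pi}$ has $N^{Dr}$ nonzero entries, all equal to one.
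The squared $L^2$ norm of its Wick product is thus at most $r!^2\beta^{-2r}N^{Dr}=r!^2N^{-r(D-2)}$.
These terms contribute at most $C\beta N^{-2(D-2)}|y|_1^2=CN^{3-D}|y|_1^2$.

The component of $\tr_B$ in the second chaos is a multiple of $|T|^2-N$.
The variance of $|T|^2$ is $N/\beta$, and by homogeneity its covariance with $\tr_B$ is $p(B)\gamma(\tr_B)/\beta$.
The multiple is therefore $p(B)\gamma(\tr_B)/N$.
By \eqref{eq:melon} and $\ell(y)=0$ we get $y_2=O(|y|_1/N)\,(|T|^2-N)$, which contributes $O(|y|_1^2/N)$.
\end{proof}

\subsection{Typical tensors}

\begin{lemma}\label{lem:typical}
Let $1<K\le\infty$, and let $x\in\cW$ satisfy $\nabla^2S_x\ge a>0$ on $\Omega_K$. The measure $\nu=\mu_{S_x,K}$ has the following properties.
\begin{itemize}
\item[(a)] $\nu(|T|^2)=N+O(\sqrt N)$.
\item[(b)] For every $K'>1$, one has $\nu(\|T\|>K')\le e^{-c\beta}$ for $N$ large.
\item[(c)] If $K<\infty$, then $\nu(|\nabla y|^2)\le C\eta_N^2|y|_1^2$ for all $y\in\cW$.
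\end{itemize}
The constants depend on $x$ only through $a$ and an upper bound for $|x|_1$.
\end{lemma}

\begin{proof}
We first show that (a) implies (b).
It is enough to bound $\|T\|_\cC$ for $|\cC|\le D/2$.
By invariance $\nu(M_\cC)=N^{-|\cC|}\nu(|T|^2)\mathbf 1$.
For each unit vector $u$, the $1$-Lipschitz function $|T_\cC^*u|$ thus has mean at most $1+o(1)$.
The norm $\|T\|_\cC$ is at most $(1-\varepsilon)^{-1}$ times the maximum of these functions over an $\varepsilon$-net of the unit sphere.
Such a net can be chosen with at most $(3/\varepsilon)^{2N^{|\cC|}}=e^{o(\beta)}$ points.
For small $\varepsilon$, \eqref{eq:conc} and a union bound give (b).

This applies to $\gamma$, so $\gamma(E\setminus\Omega_K)\le e^{-c\beta}$.
Hence $\gamma_K=\mu_{S_0,K}$ satisfies (a) and the bound of Lemma \ref{lem:gauss}.
Let $X$ and $Y$ be stationary solutions of \eqref{eq:langevin} for $S_x$ and $S_0$, driven by the same noise.
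By \eqref{eq:contract} and Minkowski's inequality, $\EE|X_s-Y_s|^2\le C\eta_N^2$ for $s$ large.
This gives (a), hence (b).
It also gives (c), because $\nabla y$ is $C|y|_1$-Lipschitz on $\Omega_K$ by \eqref{eq:deriv}.
\end{proof}

\section{Analyticity}\label{sec:analytic}

In this section $1<K<\infty$ is fixed and integrals are restricted to $\Omega_K$:
\[
 Z_K(z)=\int_{\Omega_K}e^{-\beta S_z}\,dT\;,\qquad\langle P\rangle_z=\frac1{Z_K(z)}\int_{\Omega_K}P\,e^{-\beta S_z}\,dT\;.
\]
Let $\mathcal O$ be the set of $x\in\cW$ such that $\nabla^2S_x\ge a$ on $\Omega_K$ for some $a>0$ and all $N$.
It is convex, contains $0$, and is open by \eqref{eq:deriv}.

\begin{proposition}\label{prop:zerofree}
Let $Q\subset\mathcal O$ be compact and let $\varepsilon>0$.
Let $R>0$ be arbitrary if $D\ge4$, and sufficiently small if $D=3$.
For $N$ large enough, and all $x\in Q$ and $y\in\cW$ with $|y|_1\le R$,
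\[ |Z_K(x+\imath y)|\ge e^{-\varepsilon\beta}Z_K(x)\;. \]
Moreover $|\langle P\rangle_{x+\imath y}|\le C_j$ for every monomial $P$ of degree $j$ in the entries of $T$ and $\bar T$.
\end{proposition}

\begin{proof}
We fix $x\in Q$, normalize $|y|_1=1$, and study the actions $S_{x+\zeta y}$ for $\zeta$ in the rectangle
\[ \Delta=\{\zeta=\xi+\imath t:\ |\xi|\le r,\ |t|\le2R\}\;. \]
All estimates will be uniform in $x$ and $y$.
Choose $0<r_0\le1$ and $a>0$ such that $\nabla^2S_{x+\xi y}\ge a$ on $\Omega_K$ whenever $|\xi|\le r_0$.
If $D\ge4$ we take $r=r_0$.
If $D=3$ we take $r=R\le r_0$; in this case the constants $C,c,L$ below do not depend on $R$.

\medskip\noindent\emph{Step 1: a good event.}
Let $X$ be a stationary solution of \eqref{eq:langevin} for $S_x$, and fix $K'\in(1,K)$.
For a constant $\tau>0$, let $\cE$ be the event
\[ \|X_s\|\le K'\quad\text{and}\quad|\nabla y(X_s)|\le\tau\qquad\text{for all }0\le s\le\beta\;. \]
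We require that $\langle|\nabla y|\rangle_x\le\tau/4$ for large $N$.
By Lemma \ref{lem:typical}(c) this holds for every $\tau>0$ if $D\ge4$, and for a large $\tau$, now fixed, if $D=3$.
We claim that
\begin{equation}\label{eq:good}
 \mathbb P(\cE^c)\le e^{-c\beta}\;.
\end{equation}
At a given time, $\|X_s\|\le(1+K')/2$ and $|\nabla y(X_s)|\le\tau/2$ except with probability $e^{-c\beta}$, by Lemma \ref{lem:typical}(b) and \eqref{eq:conc}.
The same is then true simultaneously on a grid of mesh $N^{-4D}$ in $[0,\beta]$.
By Gaussian tail bounds for each coordinate, the noise term moves by less than $1/N$ in Euclidean norm on every grid interval, except with probability $e^{-\beta}$.
The drift is $O(\sqrt N)$.
So $X$ moves by $O(1/N)$ on each interval and does not reach the boundary. This proves \eqref{eq:good}.

\medskip\noindent\emph{Step 2: the complex process.}
Extend polynomials holomorphically to $E\otimes_{\mathbb R}\mathbb C$, equipped with its Hermitian norm.
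On $\cE$ consider, in this space, the ordinary differential equation
\[ \dot\delta_s=-\nabla S_{x+\zeta y}(X_s+\delta_s)+\nabla S_x(X_s)\;,\qquad\delta_0=0\;. \]
By \eqref{eq:deriv} there is a constant $L$, independent of $\tau$, such that for $|\delta_s|\le1$
\[
 |\dot\delta_s+H_s\delta_s+\zeta\nabla y(X_s)|\le L|\delta_s|^2\;,\qquad
 H_s=\nabla^2S_{x+\xi y}(X_s)+\imath t\,\nabla^2y(X_s)\;.
\]
Both Hessians are real and symmetric, so the Hermitian part of $H_s$ is at least $a$, whatever the size of $t$.
Put $\delta_*=\min\{1,a/(2L),(K-K')/2\}$.
As long as $|\delta_s|\le\delta_*$ we obtain
\begin{equation}\label{eq:delta}
 |\delta_s|\le|\zeta|\int_0^se^{-a(s-u)/2}\,|\nabla y(X_u)|\,du\le\frac{2|\zeta|\tau}a\;.
\end{equation}
We make the right side smaller than $\delta_*$ on $\Delta$, by choosing $\tau$ small if $D\ge4$, and $R$ small if $D=3$.
The solution then exists up to time $\beta$, obeys \eqref{eq:delta}, and is holomorphic in $\zeta$.
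For $P$ equal to a monomial or to $y$, define
\[ f_P(\zeta)=\EE\bigl[P(X_\beta+\delta_\beta)\,\mathbf 1_\cE\bigr]\;. \]
This function is continuous on $\Delta$ and holomorphic inside.
For a monomial it is bounded by a constant depending only on the degree.

\medskip\noindent\emph{Step 3: real $\zeta$.}
For $\zeta=\xi$ and on $\cE$, the process $X+\delta$ is real and stays in the interior of $\Omega_K$.
It therefore solves \eqref{eq:langevin} for $S_{x+\xi y}$.
Compare it, by \eqref{eq:contract}, with a stationary solution of the same equation driven by the same noise.
At time $\beta$ their distance is at most $2K\sqrt Ne^{-a\beta}$.
With \eqref{eq:good} this gives
\begin{equation}\label{eq:real}
 f_P(\xi)=\langle P\rangle_{x+\xi y}+O(e^{-c\beta})\;,
\end{equation}
where $c$ does not depend on $P$.
Define the nonvanishing holomorphic function
\[ \Phi(\zeta)=Z_K(x)\exp\Bigl(-\beta\int_0^\zeta f_y(\zeta')\,d\zeta'\Bigr)\;. \]
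Since $\partial_\xi\ln Z_K(x+\xi y)=-\beta\langle y\rangle_{x+\xi y}$, we get
\begin{equation}\label{eq:Phi}
 Z_K(x+\xi y)=\Phi(\xi)\,\bigl(1+O(e^{-c\beta})\bigr)\;.
\end{equation}

\medskip\noindent\emph{Step 4: the modulus of $\Phi$.}
By \eqref{eq:delta}, stationarity and Lemma \ref{lem:typical}(c), we have $\EE[|\delta_\beta|^2\mathbf 1_\cE]\le C\eta_N^2$.
As $y(X_\beta)$ is real,
\[
 |\im f_y(\zeta)|\le\EE\bigl[\bigl(|\nabla y(X_\beta)|\,|\delta_\beta|+C|\delta_\beta|^2\bigr)\mathbf 1_\cE\bigr]\le C\eta_N^2\;.
\]
Integrating along vertical segments gives
\begin{equation}\label{eq:modulus}
 |\Phi(\xi+\imath t)|\ge e^{-\theta\beta}\,\Phi(\xi)\;,\qquad\theta=CR\,\eta_N^2\;.
\end{equation}

\medskip\noindent\emph{Step 5: from real to complex $\zeta$.}
For a monomial $P$, possibly equal to $1$, set
\[ \Psi_P(\zeta)=\frac1{\Phi(\zeta)}\int_{\Omega_K}P\,e^{-\beta S_{x+\zeta y}}\,dT-f_P(\zeta)\;. \]
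On $[-r,r]$ we have $|\Psi_P|\le Ce^{-c\beta}$, by \eqref{eq:real} and \eqref{eq:Phi}.
On $\Delta$ the integral has modulus at most $CZ_K(x+\xi y)$, so $|\Psi_P|\le Ce^{\theta\beta}$ by \eqref{eq:Phi} and \eqref{eq:modulus}.

In each of the upper and lower halves of $\Delta$, the harmonic measure of $[-r,r]$ seen from $\imath t$, $|t|\le R$, is at least some $\omega>0$ which depends only on $R/r$.
Since $\ln|\Psi_P|$ is subharmonic,
\[ |\Psi_P(\imath t)|\le Ce^{-(\omega c-\theta)\beta}\;,\qquad|t|\le R\;. \]
We can ensure that $\theta\le\frac12\min\{\omega c,\varepsilon\}$.
For $D\ge4$ this holds for large $N$, because $\eta_N\to0$.
For $D=3$ it holds for small $R$, because $\omega$ and $c$ do not depend on $R$.

As $f_1=\mathbb P(\cE)$, the case $P=1$ gives $Z_K(x+\imath ty)=\Phi(\imath t)(1+o(1))$.
With \eqref{eq:modulus} this is the first claim.
The second follows from $\langle P\rangle_{x+\imath ty}=(f_P+\Psi_P)/(f_1+\Psi_1)$, evaluated at $\imath t$.
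\end{proof}

\section{The $1/N$ expansion}\label{sec:expansion}

\subsection{Interpolation in $1/N$}

The following elementary estimate is sufficient for us.
A sharper result on real intervals is proved in \cite[Section 3]{CGH}.

\begin{lemma}\label{lem:interp}
If $b$ is a complex polynomial of degree less than $d$, then for all $u\in\mathbb C$
\[ |b(u)|\le8d^2\,e^{\pi\sqrt{2d^3|u|}}\max_{2d\le N\le2d^3}|b(1/N)|\;. \]
\end{lemma}

\begin{proof}
For $1\le i\le d$ put $v_i=i^2/(2d^3)$ and $u_i=1/\lceil1/v_i\rceil$.
The integers $1/u_i$ lie in $[2d,2d^3]$, and $v_i-v_i^2\le u_i\le v_i$.
For $i>j$ we have $v_i^2\le(v_i-v_j)/(2(i-j))$, hence
\[ |u_i-u_j|\ge|v_i-v_j|\Bigl(1-\frac1{2|i-j|}\Bigr)\;,\qquad i\ne j\;. \]
The Lagrange polynomials of the nodes $u_i$ therefore obey
\[
 \prod_{j\ne i}\frac{|u-u_j|}{|u_i-u_j|}\le
 \prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\ \prod_{j\ge1}\Bigl(1+\frac{2d^3|u|}{j^2}\Bigr)\ \prod_{j=1}^d\Bigl(\frac{2j}{2j-1}\Bigr)^2\;.
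\]
The first product on the right equals $2\,d!^2/((d-i)!\,(d+i)!)\le2$.
The second is at most $e^{\pi\sqrt{2d^3|u|}}$, by the product formula for $\sinh$.
The third equals $16^d/\binom{2d}d^2\le4d$.
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:complex}}

Let $Q\subset\mathcal O$ be a compact convex set whose interior contains $0$ and all $S-S_0$, $S\in\mathcal F$.
We apply Proposition \ref{prop:zerofree} with $\varepsilon=a'/2$ and with $2R$ in place of $R$.
It covers the bounded convex open set
\[ \cT=\{x+\imath y:\ x\in\operatorname{int}Q,\ y\in\cW,\ |y|_1<2R\}\;. \]
Fix $\rho$, and let $h_N(z)$ be the rescaled cumulant $\widehat\fK(\rho)$ computed with $\langle\cdot\rangle_z$.
By \eqref{eq:indices} and the proposition, for large $N$ it is holomorphic on $\cT$ and satisfies $|h_N|\le N^C$.

\medskip\noindent\emph{Step 1: Taylor coefficients.}
The homogeneous term of degree $l$ of $h_N$ at $0$ is
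\[
 h_{N,l}(z)=N^{2k(D-1)-D+\fC(\rho)}\,\frac{(-\beta)^l}{l!}\,
 \kappa_{\gamma_K}\bigl(\underbrace{z,\dots,z}_l,T_{n_1},\dots,\bar T_{\bar n_k}\bigr)\;,
\]
with the indices \eqref{eq:indices}.
Let $\varphi_l(z,1/N)$ be the same expression with $\gamma$ in place of $\gamma_K$.
It is the term of order $l$ of the Feynman expansion.

We have $\varphi_0=\mathbf 1_{\{k=1\}}$.
For $l\ge1$, a connected Wick pairing consists of a partial pairing $\pi$ connecting $l$ graphs taken from $z$, and of $2k$ propagators joining the remaining vertices to the entries.
It contributes only if the graph left by $\pi$ is that of $\rho$, up to the exchange of black and white.
Its total power of $N$ is then
\[ (D-1)l-D+\fC(\rho)+\alpha(\pi)\;. \]
This is at most $0$ by Lemma \ref{lem:power}, and at least $-D-(D-1)ql$.
So $\varphi_l(z,u)$ is a polynomial in $u$ of degree less than $C_1(l+1)$, for some integer $C_1$.

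For large $N$, all $l\le N$ and all $z\in\cT$, we have
\begin{equation}\label{eq:cutTaylor}
 |h_{N,l}(z)-\varphi_l(z,1/N)|\le N^{C(l+1)}e^{-c\beta}\le e^{-c\beta/2}\;.
\end{equation}
Indeed, the cumulant is a signed sum of at most $(l+2k)!^2$ products of moments.
Each variable is bounded by $C(1+|T|)^{2q}$, and $\gamma((1+|T|)^j)\le(C(N+j))^j$.
The first inequality then follows from $\gamma(E\setminus\Omega_K)\le e^{-c\beta}$ and the Cauchy--Schwarz inequality.
The second uses $\beta\ge N^2$.

\medskip\noindent\emph{Step 2: conformal re-expansion.}
Let $z$ range over a compact subset of $\cT$.
There is a bounded convex open neighborhood $\Gamma\subset\mathbb C$ of $[0,1]$ such that $\Gamma z\subset\cT$ for all these $z$.
Let $\psi$ map the unit disk conformally onto $\Gamma$, with $\psi(0)=0$.
Define $w_0$ and $\sigma>0$ by $\psi(w_0)=1$ and $|w_0|=e^{-3\sigma}$.
Expanding $h_N(\psi(w)z)$ in powers of $w$ gives
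\begin{equation}\label{eq:series}
 h_N(z)=\sum_{n\ge0}b_{N,n}\,w_0^n\;,\qquad b_{N,n}=\sum_{l\le n}h_{N,l}(z)\,[w^n]\psi^l\;,\qquad|b_{N,n}|\le N^C\;.
\end{equation}
The polynomial $b_n(u)=\sum_{l\le n}\varphi_l(z,u)\,[w^n]\psi^l$ has degree less than $d_n=C_1(n+1)$.
Since $|[w^n]\psi^l|\le C^l$, \eqref{eq:cutTaylor} gives, for some $N_1$,
\begin{equation}\label{eq:approx}
 |b_{N,n}-b_n(1/N)|\le e^{-N}\qquad\text{for }N\ge\max\{n,N_1\}\;.
\end{equation}
We choose $N_1$ so that \eqref{eq:series} also holds for $N\ge N_1$, and we increase $C_1$ so that $C_1\ge N_1$.
Then $|b_n(1/N)|\le2N^C$ for all $N\ge2d_n$, and Lemma \ref{lem:interp} yields
\[ |b_n(u)|\le C(n+1)^Ce^{\pi\sqrt{2d_n^3|u|}}\;. \]
Choose $0<s\le1$ with $\pi\sqrt{2C_1^3s}\le\sigma$. We conclude that
\begin{equation}\label{eq:disk}
 |b_n(u)\,w_0^n|\le Ce^{-\sigma n}\qquad\text{for }|u|\le\frac s{n+1}\;.
\end{equation}
The factor $N^C$ of \eqref{eq:series} has disappeared from this bound.

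\medskip\noindent\emph{Step 3: summation.}
Write $b_n(u)=\sum_jb_n^{(j)}u^j$.
By \eqref{eq:disk} and Cauchy's inequality, $|b_n^{(j)}w_0^n|\le Ce^{-\sigma n}((n+1)/s)^j$.
We can thus define $\fk_j(z)=\sum_nb_n^{(j)}w_0^n$.
Put $\chi_n=2(n+1)/(sN)$. Summing geometric series, we find
\begin{align*}
 \Bigl|b_n(1/N)-\sum_{j<m}b_n^{(j)}N^{-j}\Bigr|\,|w_0|^n&\le2Ce^{-\sigma n}\chi_n^m&&\text{if }\chi_n\le1\;,\\
 \Bigl|\sum_{j<m}b_n^{(j)}N^{-j}\Bigr|\,|w_0|^n&\le mCe^{-\sigma n}\chi_n^m&&\text{if }\chi_n>1\;.
\end{align*}
By \eqref{eq:series} and \eqref{eq:approx}, $h_N(z)=\sum_{\chi_n\le1}b_n(1/N)w_0^n+O(e^{-cN})$. Hence
\begin{equation}\label{eq:hexp}
 \Bigl|h_N(z)-\sum_{j<m}\fk_j(z)N^{-j}\Bigr|\le C(m+2)\sum_ne^{-\sigma n}\chi_n^m+Ce^{-cN}\le A^{m+1}m!\,N^{-m}\;,
\end{equation}
where we used $v^me^{-v}\le m!$ for $v\ge0$.

The expansion \eqref{eq:hexp} determines its coefficients, and it holds locally uniformly on $\cT$.
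By induction on $j$, each $\fk_j$ is a locally uniform limit of holomorphic functions, so it is holomorphic.
Cauchy's formula and \eqref{eq:cutTaylor} show that its Taylor term of degree $l$ at $0$ is $[u^j]\varphi_l(z,u)$.
For $k=1$ we have $h_N(z)=\langle|T|^2\rangle_z/N$.
Lemma \ref{lem:typical}(a) then gives $\fk_0=1$ at the real points of $\cT$, hence on all of $\cT$.

\medskip\noindent\emph{Step 4: removing the restriction to $\Omega_K$.}
Let $S=S_x\in\mathcal F$, and let $P$ be a monomial.
By (L) and Proposition \ref{prop:zerofree}, for large $N$,
\[
 \Bigl|\int_{E\setminus\Omega_K}P\,e^{-\beta(S+\imath y)}dT\Bigr|\le Ce^{-a'\beta}Z(S)\le2Ce^{-a'\beta}Z_K(x)\le2Ce^{-a'\beta/2}\,|Z_K(x+\imath y)|\;.
\]
So $Z(S+\imath y)\ne0$, and the moments of $\mu_{S+\imath y}$ differ from $\langle P\rangle_{x+\imath y}$ by $O(e^{-a'\beta/2})$.
Therefore $\widehat\fK(\rho)=h_N(x+\imath y)+O(e^{-N})$, and this error is absorbed in \eqref{eq:hexp}.
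\qed

\section{Universality}\label{sec:univ}

We now prove Theorem \ref{th:main}.
The cumulants of order $2k$ of $\mu_S$ are $G^k$ times those of $\mu_{S^G}$.
Theorem \ref{th:complex}, with $\mathcal F=\{S^G\}$ and $y=0$, therefore gives \eqref{eq:expansion} and $\fk_0=G$ for $k=1$.

For connected $B$, the limit in \eqref{eq:univ} now follows from \cite[Theorem 2]{universality}.
We give a direct argument, which also provides the rate and covers disconnected graphs.
Let $B_i$ be the bijection from white to black vertices defined by the edges of color $i$.
Expand $\mu_S(\tr_B)$ in cumulants.
A term consists of a partition of the vertices into balanced blocks, together with $D$ bijections $\sigma_i$ from white to black vertices which preserve the blocks.
Its value is
\[
 N^{F(\sigma)}\prod_{\text{blocks}}\fK(\sigma|_{\text{block}})\;,\qquad F(\sigma)=\sum_{i=1}^D\#\{\text{cycles of }B_i^{-1}\sigma_i\}\;.
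\]
A block with two vertices has weight $\beta^{-1}(G+O(1/N))$.
The terms having only such blocks therefore add up to the right side of \eqref{eq:univ}.

A block with $2k\ge4$ vertices has weight $O(\beta^{-k}N^{-(D-1)(k-1)})$, by \eqref{eq:expansion} with $m=0$.
We claim that on this block all the $\sigma_i$ can be replaced by one common bijection, in such a way that $F$ decreases by at most $(D-1)(k-1)-1$.

First replace each $\sigma_i$ by $\sigma_1$ on the block.
Cycles avoiding the block are unchanged, and the number of cycles of a given color meeting it lies between $1$ and $k$.
So each color $i\ne1$ loses at most $k-1$ cycles.
The claim follows unless all of them lose exactly $k-1$.
In that case, for each $i\ne1$, the $k$ white vertices of the block now lie on a single cycle.
Compose the common bijection with a transposition of two of these vertices.
This adds one cycle for each $i\ne1$ and removes at most one for $i=1$, a net gain of at least $D-2\ge1$. The claim is proved.

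Applying the claim to each large block, we bound each remaining term by $CN^{-1}\beta^{-p(B)}N^{F(\pi,\dots,\pi)}$ for some pairing $\pi$.
This is $O(N^{-1}\gamma(\tr_B))$, because $\gamma(\tr_B)$ is the sum of the positive numbers $\beta^{-p(B)}N^{F(\pi,\dots,\pi)}$ over all pairings.
\qed

\section{Admissible actions}\label{sec:adm}

This section proves Theorem \ref{th:adm}.
In all the cases considered, $e^{-\beta S}$ has at least Gaussian decay and
\begin{equation}\label{eq:coercive}
 (T,\nabla S(T))\ge c|T|^2-CN^C\;.
\end{equation}
Integration by parts gives $\beta\,\mu_S\bigl(|T|^{2j}(T,\nabla S)\bigr)=(2N^D+2j)\,\mu_S(|T|^{2j})$.
By induction, each moment of $|T|$ is bounded by a power of $N$.
By the Cauchy--Schwarz inequality, (L) then reduces to
\begin{equation}\label{eq:tail}
 \mu_S(\|T\|>K)\le Ce^{-c\beta}\;.
\end{equation}

\subsection{Convex actions}

Assume that $\nabla^2S\ge a$ on $E$. By \eqref{eq:melon},
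\[ f(r)=\sum_{B\text{ melonic}}t_B\,r^{2p(B)}=\lim_{N\to\infty}N^{-1}\gamma\bigl(S(rT)\bigr)\;. \]
This polynomial is even and satisfies $f''\ge a$.
Hence $\ell(S^{r^2})=rf'(r)/2$ increases from $0$ to $\infty$, and the melonic equation has a unique solution $G>0$.
After rescaling we may assume $G=1$.

Since $\nabla S(0)=0$, \eqref{eq:coercive} holds.
Lemma \ref{lem:typical}(b), applied on the whole space, gives \eqref{eq:tail} with $K=2$.
So $S$ is admissible.
For $G=1$, the constants depend only on $D$, $q$, $a$ and a bound for $|S|_1$.
Finally, $\tr M_\cC^p$ is convex, being the $2p$-th power of a Schatten norm of $T_\cC$. This proves (i).

\subsection{Confined actions}

A priori operator norm bounds for nonconvex matrix models are obtained in \cite{GM}.
For tensors, the norms attached to overlapping sets of colors compete with each other, and the weights $w_\cC$ are chosen to control this.
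Introduce the norm
\[
 \|T\|_*=\max_\cC w_\cC^{1/2}\|T\|_\cC=\max_\Theta\Theta(T)\;,\qquad\Theta(A)=w_\cC^{1/2}\re(u^*A_\cC v)\;,
\]
where the second maximum runs over all $\cC$ and all unit vectors $u,v$.
It is equivalent to $\|\cdot\|$, uniformly in $N$.

\begin{lemma}\label{lem:dissip}
If $\Theta(T)=\|T\|_*=r$, then $\Theta(\nabla U_q(T))\ge2r^{2q-1}$.
\end{lemma}

\begin{proof}
Let $\Theta$ correspond to $\cC,u,v$. Then $u,v$ are top singular vectors of $T_\cC$.
We have $\nabla U_q=2\sum_{\cC'}F^{\cC'}$, where $F^{\cC'}$ is the tensor with $(F^{\cC'})_{\cC'}=(w_{\cC'}M_{\cC'})^{q-1}T_{\cC'}$.
Note that $F^{\cC'}=F^{\cD\setminus\cC'}$.
Each of the two sets $\cC'=\cC$ and $\cC'=\cD\setminus\cC$ gives $\Theta(F^{\cC'})=r^{2q-1}$.

If $\cC'$ or its complement is contained in $\cC$ or in $\cD\setminus\cC$, then $(F^{\cC'})_\cC$ is $T_\cC$ multiplied on one side by a positive semidefinite matrix.
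In this case $\Theta(F^{\cC'})\ge0$.

Otherwise the four sets $I=\cC\cap\cC'$, $J=\cC'\setminus\cC$, $H=\cC\setminus\cC'$ and $O=\cD\setminus(\cC\cup\cC')$ are nonempty.
With multi-indices $i,j,h,o$ carrying these colors,
\[
 F^{\cC'}_{ijho}=w_{\cC'}^{\,q-1}\sum_{h',o',i',j'}T_{ijh'o'}\;A_{h'o',\,i'j'}\;T_{i'j'ho}\;,\qquad A=T_{\cC'}^*M_{\cC'}^{q-2}\;.
\]
As an operator from $(j,o)$ to $(i,h)$, the sum is a composition of three maps, each tensored with an identity.
They are the last $T$ from $o$ to $(i',j',h)$, then $A$, then the first $T$ from $(j,h',o')$ to $i$. Thus
\[
 |\Theta(F^{\cC'})|\le w_\cC^{1/2}w_{\cC'}^{\,q-1}\|T\|_O\|T\|_{\cC'}^{2q-3}\|T\|_I
 \le r^{2q-1}\Bigl(\frac{w_\cC w_{\cC'}}{w_Iw_O}\Bigr)^{1/2}=2^{-D|J||H|}\,r^{2q-1}\;.
\]
There are fewer than $2^D$ such sets $\cC'$, so $\sum_{\cC'}\Theta(F^{\cC'})\ge(2-1)r^{2q-1}$.
\end{proof}

\begin{lemma}\label{lem:confine}
Let $W'$ range over a bounded set of real actions of degree less than $2q$, and let $\lambda>0$.
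There is a $K_0$, independent of $W'$ and $\lambda$, such that $S=|T|^2+\lambda(U_q+W')$ satisfies (L) for every $K\ge K_0$.
\end{lemma}

\begin{proof}
We have $U_q\ge c\|T\|^{2q}$.
By Lemma \ref{lem:network}(a), each term of $W'$ is at most $CN(1+\|T\|)^{2q-2}$ in modulus.
This gives Gaussian decay and \eqref{eq:coercive}, so it remains to prove \eqref{eq:tail}.

Let $X$ and $Y$ solve \eqref{eq:langevin} without reflection for $S$ and $S_0$, with the same noise and with initial laws $\mu_S$ and $\gamma$.
Their difference $\delta=X-Y$ obeys
\[ \dot\delta=-2\delta-\lambda\nabla(U_q+W')(Y+\delta)\;. \]
When $\|Y\|\le2$, Lemma \ref{lem:network}(b) gives
\[ \|\nabla(U_q+W')(Y+\delta)-\nabla U_q(\delta)\|_*\le C(1+\|\delta\|_*)^{2q-2}\;. \]
The right derivative of $\|\delta\|_*$ is the maximum of $\Theta(\dot\delta)$ over those $\Theta$ with $\Theta(\delta)=\|\delta\|_*$.
By Lemma \ref{lem:dissip} it is at most $-2\|\delta\|_*$ whenever $\|\delta\|_*\ge r_1$, where $r_1$ does not depend on $\lambda$, $W'$ or $N$.
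The same argument with any finite bound on $\|Y\|$ shows that $X$ does not explode. Hence $X$ is stationary.

As in Step 1 of the proof of Proposition \ref{prop:zerofree}, $\|Y_s\|\le2$ on $[0,\beta]$ except with probability $Ce^{-c\beta}$.
By Markov's inequality, $\|\delta_0\|_*\le e^\beta$ except with probability $Ce^{-c\beta}$.
Outside these events $\|\delta_\beta\|_*\le\max\{r_1,1\}$, so $\|X_\beta\|\le K_0$ for a constant $K_0$.
\end{proof}

We can now prove (ii).
For $S=|T|^2+W+gU_q$, put $\theta=g^{-1/q}\le1$ and rescale:
\[ S^\theta=\theta|T|^2+W^\theta+U_q\;,\qquad|W^\theta|_1\le\theta^2|W|_1\;. \]
Lemma \ref{lem:confine} applies with $\lambda=1$ and $W'=(\theta-1)|T|^2+W^\theta$.
We have $\ell(U_q)>0$; define $G_1$ by $\ell(U_q)G_1^q=2$.
For small $\theta$, the melonic equation of $S^\theta$ has a root in $(0,G_1)$, by the intermediate value theorem.
Fix $K>\max\{K_0,\sqrt{G_1}\}$.
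Since $U_q$ is convex, \eqref{eq:deriv} gives $\nabla^2S^\theta\ge2\theta-C\theta^2$ on $\Omega_K$, which is positive for small $\theta$.
So $S^\theta$ is admissible, and so is $S$.

For $S=|T|^2+\lambda(W+U_q)$, take $K=\max\{K_0,2\}$.
For small $\lambda$ the melonic equation has a root in $(0,2)$, and $\nabla^2S\ge2-C\lambda>0$ on $\Omega_K$.
\qed

\section{Quartic models and Borel summation}\label{sec:borel}

We finally prove Corollary \ref{cor:quartic}.
The melonic equation of \eqref{eq:quartic} is $G+2\mathcal N_1\lambda G^2=1$, so part (a) follows from Theorems \ref{th:adm}(i) and \ref{th:main}.

\subsection{Analytic continuation}

Suppose that $\mathcal N_1\ge1$. Rescaling by $g=G(\lambda)$ turns \eqref{eq:quartic} into
\[ S^{[g]}=g\,|T|^2+\frac{1-g}{2\mathcal N_1}\,V\;. \]
For complex $g$ we have $S^{[g]}=S^{[\re g]}+\imath\,(\im g)\,y$, where $y=|T|^2-V/(2\mathcal N_1)$ satisfies $\ell(y)=0$.
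For $0<g_0\le\re g\le1$, the real part has Hessian at least $2g_0$.
By Section \ref{sec:adm} these real parts are admissible, with covariance $1$ and common constants.

Theorem \ref{th:complex} thus applies on each rectangle $g_0\le\re g\le1$, $|\im g|\le R'$, where $R'$ is arbitrary if $D\ge4$ and small if $D=3$.
The cumulants of $S^{[g]}$, multiplied by $g^k$, give the required continuation.
For $\lambda\notin(-\infty,0)$, put $s=\sqrt{1+8\mathcal N_1\lambda}$.
Then $\re G(\lambda)=2(1+\re s)/|1+s|^2$ is positive, and it is at most $1$ exactly when $|s|\ge1$.
So $G$ maps each compact subset of $\mathcal L$ into a rectangle of the above form.

If $\mathcal N_1=0$, then $\ell(V)=0$, and Theorem \ref{th:complex} applies directly to $|T|^2+(\re\lambda)V+\imath(\im\lambda)V$. This proves (b).

\subsection{The Borel integral}

Let $D\ge4$, and consider the disk $\re(1/\lambda)>1/\Lambda$. Its closure is a compact subset of $\mathcal L$.
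For $\re\lambda\ge0$, the integral defining the partition function of \eqref{eq:quartic} converges.
If $\mathcal N_1\ge1$ it equals $g^{N^D}Z(S^{[g]})$ with $g=G(\lambda)$, by continuation from $\lambda>0$.
In all cases, by Theorem \ref{th:complex}, it has no zero on the closed disk for $N\ge N_0(\Lambda)$.

Fix such an $N$. For every monomial $P$ and $\re\lambda\ge0$,
\[
 \Bigl|\partial_\lambda^n\int_EP\,e^{-\beta(|T|^2+\lambda V)}dT\Bigr|\le\int_E|P|\,(\beta V)^n\,e^{-\beta|T|^2}dT\le C_{N,P}^{\,n+1}\,n!^2\;.
\]
Bounds of this form on the closed disk are preserved by sums, products, and inversion of nonvanishing functions.
They therefore hold for each cumulant.
Its Taylor remainder of order $n$ at $0$ is then at most $A_N^{n+1}n!\,|\lambda|^n$ on the disk.
By the Nevanlinna--Sokal theorem \cite{Sokal}, a function holomorphic on this disk with such remainders equals its convergent Borel integral throughout the disk. This proves (c).
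\qed

\medskip
The constant $A_N$ in this last argument may depend on $N$.
Uniform Borel summability near the origin is the result of \cite{DGR}; what part (c) adds is the range of couplings on which the Borel integral converges.

\end{document}
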